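# Lower bounds for estimators of SPD matrix curves that respect prescribed submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-Euclidean wavelet estimator of Krebs, Rademacher and von Sachs is positive definite, permutation-equivariant and of arbitrarily high order. We ask which families of principal submatrices of a high-order positive definite estimate can be computed from the corresponding coordinates of the data alone. The answer is a combinatorial condition, hereditary decomposability.

If the condition holds, a modified matrix logarithm gives a complete flat metric whose averages have this property. A well-conditioned covariance curve with $N\ge3$ derivatives can then be estimated at an interior point, from independent Gaussian data, with mean squared error of order $n^{-2N/(2N+1)}$. If it fails, no such metric exists, and the minimax error over all positive definite estimators with the property, linear or not, is of order $n^{-4/5}$. This happens already for $3\times3$ matrices.

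We then consider permutation-equivariant estimators that respect all submatrices, in dimension at least five. Under a bias condition at locally affine curves, we find the exact constant in the $n^{-4/5}$ bound at every $C^2$ correlation curve whose second derivative is nonzero at the point of estimation. Without the bias condition, we show that adaptation to Hölder smoothness costs a power of $n$.

## 1. Introduction

This paper determines how much compatibility with submatrices an estimator of a curve of symmetric positive definite (SPD) matrices can have without losing its rate of convergence. We say that an estimator *respects* a set $I$ of coordinates if its $I\times I$ block depends only on these coordinates of the data. For a covariance matrix, this means that the estimate for a group of variables is unaffected by the measurements of the other variables.

Krebs, Rademacher and von Sachs (2022), building on Chau and von Sachs (2021), carry out average-interpolation (AI) wavelet smoothing in the log-Euclidean metric of Arsigny et al. (2007). Their estimator is always positive definite and has mean squared error $O(n^{-2N/(2N+1)})$ for curves with $N$ derivatives. It is also asymptotically normal and can be bootstrapped. They stress that their metric is free of swelling and that, unlike the log-Cholesky metric of Lin (2019), it leads to permutation-equivariant estimators.

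Log-Cholesky averages, however, have a property that log-Euclidean averages lack: they respect the sets $\{1,\dots,i\}$. Euclidean averages with nonnegative weights have both properties, but are only of second order. One would like an estimator that has both properties and high order. We show that for covariance curves in dimension $d\ge3$ there is none, and we classify the families of sets that can be respected at the full rate.

For kernel estimators the exponent $4/5$ is classical. Epanechnikov (1969) identified the best nonnegative kernel. Andrews (1991) identified the best kernel among those that guarantee a positive semidefinite estimate of a long-run covariance matrix. These results leave nonlinear procedures open, and nonlinearity can remove the barrier: Politis (2011) does so by correcting eigenvalues, and the intrinsic wavelet methods do so by changing the geometry. Our lower bounds apply to arbitrary measurable estimators in fixed dimension. They show that no such device can work one pair of variables at a time.

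Several of our tools come from earlier work. Decomposability governs the gluing of marginal distributions (Vorob'ev 1962) and the completion of partial positive definite matrices (Grone et al. 1984). Parametrizing an SPD matrix by some of its entries and the complementary entries of its logarithm is due to Archakov and Hansen (2021) for correlation matrices, and to Zwiernik (2023) in general. Thanwerdas (2024) studies the resulting flat geometry of correlation matrices. Our use of likelihood ratios follows the constrained risk inequality of Brown and Low (1996). To our knowledge, the classification and the lower bounds below are new.

Section 2 introduces the combinatorial condition. Section 3 shows that it decides the existence of a suitable flat metric, and Section 4 that it decides the minimax rate. Section 5 gives the exact constant and the cost of adaptation for pairwise estimators, and Section 6 concludes. The proofs are collected in a Supplement, Sections 7 to 9.

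## 2. Preliminaries

Let $[d]=\{1,\dots,d\}$. For $I\subset[d]$, let $Sym(I)$ and $Sym^+(I)$ be the symmetric and the SPD matrices indexed by $I$. We write $Sym(d)$ and $Sym^+(d)$ when $I=[d]$. The $I\times I$ block of $S$ is $S_I$, and $S_I\oplus\mathrm{Id}$ is its extension by an identity block. The log-Euclidean distance is $\mathrm{dist}(S,S')=\|\log S-\log S'\|_F$.

**Definition 2.1.** Let $T$ map finite lists of vectors in $\mathbb R^d$, or of matrices in $Sym^+(d)$, to $Sym(d)$. It *respects* $I$ if $T_I$ depends only on the $I$-coordinates of the vectors, or on the $I$-blocks of the matrices. It respects a collection of sets if it respects each member.

The *graph* of a collection $\mathcal H$ of sets has vertex set $\bigcup\mathcal H$, and two vertices are adjacent if they lie in a common member. We call $\mathcal H$ *decomposable* if this graph has no chordless cycle of length at least four and each of its cliques lies in a member of $\mathcal H$. The empty collection is decomposable.

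**Theorem 2.2** (Grone et al. 1984). *Let $\mathcal H$ be a decomposable collection of subsets of $I$. If matrices $S^H\in Sym^+(H)$, $H\in\mathcal H$, agree on overlaps, then some $S\in Sym^+(I)$ has $S_H=S^H$ for all $H\in\mathcal H$.*

A map that respects $I$ and $H$ also respects $I\cap H$. Indeed, if two inputs agree on $I\cap H$, there is a third that agrees with the first on $I$ and with the second on $H$. This is clear for vectors and follows from Theorem 2.2 for matrices.

Without loss of generality, a *family* $\mathcal F$ will therefore be a collection of nonempty subsets of $[d]$ that contains $[d]$ and is closed under nonempty intersections. We describe families by listing generators.

**Definition 2.3.** A family $\mathcal F$ is *hereditarily decomposable* if $\mathcal F_I=\{H\in\mathcal F:H\subsetneq I\}$ is decomposable for every $I\in\mathcal F$.

**Example 1.** The sets $\{1,\dots,i\}$ form a hereditarily decomposable family. The same holds for the family generated by the singletons and for the family of all intervals $\{i,\dots,j\}$. It fails for the family generated by all pairs if $d\ge3$.

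The sets $\{1,2,3\},\{1,2,4\},\{2,3,5\},\{1,3,6\}$ form a decomposable collection. The family they generate is not hereditarily decomposable, because it contains the three pairs inside $\{1,2,3\}$.

## 3. Flat metrics that respect submatrices

Since $Sym^+(d)$ is simply connected, every complete flat Riemannian metric on it is the pull-back of the Frobenius metric by a diffeomorphism $\Phi$ onto $Sym(d)$. Its weighted averages are
$$\mathrm{Ave}(\{S_i\};\{w_i\})=\Phi^{-1}\Big(\sum_i w_i\Phi(S_i)\Big),\qquad w_i\in\mathbb R,\quad \sum_iw_i=1 .$$
Negative weights are allowed, as AI refinement requires. The metric *respects* $\mathcal F$ if all these averages do.

Let $I(i,j)$ be the smallest member of $\mathcal F$ that contains $i$ and $j$. Define the *$\mathcal F$-logarithm* by
$$(\log_{\mathcal F}S)_{ij}=\big(\log(S_{I(i,j)})\big)_{ij}.\tag{3.1}$$
It commutes with every permutation that preserves $\mathcal F$. For $\mathcal F=\{[d]\}$ it is the matrix logarithm.

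**Theorem 3.1** (Existence of a flat metric). *The following are equivalent.*

1. *$\mathcal F$ is hereditarily decomposable.*
2. *$\log_{\mathcal F}$ is a diffeomorphism from $Sym^+(d)$ onto $Sym(d)$.*
3. *Some complete flat metric on $Sym^+(d)$ respects $\mathcal F$.*

*In this case the metric given by $\Phi=\log_{\mathcal F}$ respects $\mathcal F$.*

**Remark 3.2.** Under these conditions, $\exp\circ\log_{\mathcal F}$ is an isometry onto the log-Euclidean manifold. The central limit theorem and the bootstrap theorem of Krebs, Rademacher and von Sachs (2022) therefore hold with $\log_{\mathcal F}$ in place of $\log$, in both assumptions and conclusions. The resulting AI wavelet estimator respects $\mathcal F$, since it is a weighted average with deterministic weights.

If all the advantages of the log-Euclidean metric are to be kept, no proper submatrix can be respected.

**Corollary 3.3.** *Suppose that a permutation-invariant complete flat metric respects a nonempty proper subset of $[d]$. Then it swells: there are two SPD matrices whose midpoint has a larger determinant than both.*

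## 4. Rates of convergence for covariance curves

Theorem 3.1 excludes one method of construction. To exclude all estimators we need a target that does not depend on a metric. The log-Euclidean Fréchet mean is unsuitable, because it does not itself commute with taking submatrices. We use the covariance matrix.

Fix $m\ge1$ and $x\in(0,1)$, and let $t_k=k/n$. For a curve $\Sigma\colon[0,1]\to Sym^+(d)$ we observe
$$X_k=\frac1m\sum_{l=1}^mY_{kl}Y_{kl}^T,\qquad Y_{kl}\sim\mathcal N(0,\Sigma(t_k))\ \text{independent},\quad k=0,\dots,n-1.\tag{4.1}$$
For $m\ge d$ these are independent SPD observations.

An *estimator* is a Borel function $T$ of the $X_k$, or more generally of the $Y_{kl}$, with positive semidefinite values. It is equivariant under an orthogonal matrix $O$ if replacing every $Y_{kl}$ by $OY_{kl}$ turns $T$ into $OTO^T$.

For an integer $N\ge3$, let $\mathcal S_N$ consist of the $C^N$ curves with $\Sigma(t)\succeq d^{-2}\mathrm{Id}$ whose entries, together with their first $N$ derivatives, are bounded by $2$ in absolute value. Put
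$$\mathcal R_n(\mathcal F)=\inf_T\sup_{\Sigma\in\mathcal S_N}\mathbb E_\Sigma\big[\mathrm{dist}(T,\Sigma(x))^2\big],$$
where $T$ ranges over the SPD-valued estimators that respect $\mathcal F$. Constants may depend on $d,m,N,x$ and $\mathcal F$, but not on $n$ or $T$.

**Theorem 4.1** (Dichotomy of rates). *As $n\to\infty$,*
$$\mathcal R_n(\mathcal F)\asymp\begin{cases}n^{-2N/(2N+1)}&\text{if $\mathcal F$ is hereditarily decomposable,}\\ n^{-4/5}&\text{otherwise.}\end{cases}$$
*The same holds for squared Frobenius loss. Both rates are attained by estimators that are equivariant under all permutations preserving $\mathcal F$.*

The second lower bound holds in probability, and already for quadratic curves.

**Proposition 4.2.** *Suppose that $\mathcal F$ is not hereditarily decomposable, and let $\gamma<1/d$. There is $c>0$ such that, for all large $n$ and every estimator $T$ that respects $\mathcal F$, some quadratic polynomial $\Sigma\in\mathcal S_N$ satisfies*
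$$\mathbb P_\Sigma\big(\|T-\Sigma(x)\|_F\ge cn^{-2/5}\big)\ge\gamma .$$
*For SPD-valued $T$ the same holds with $\mathrm{dist}(T,\Sigma(x))$.*

**Example 2.** The mechanism is visible for $d=3$ and the family generated by the pairs. One pair of variables can have the correlation curve $-\frac12-\delta+(t-x)^2$. All three pairs cannot have it at once, since a common correlation is at least $-\frac12$. They can all have the curve truncated from below at $-\frac12$. If $n\delta^{5/2}$ is small, the data of a single pair cannot reliably distinguish the two curves. An estimator with error much smaller than $\delta$ on smooth curves would therefore, with positive probability, report three correlations below $-\frac12$.

**Corollary 4.3.** *Let $d\ge3$. The minimax risk over $\mathcal S_N$ is of order $n^{-4/5}$ in each of the following classes of SPD-valued estimators:*

*(a) permutation-equivariant estimators that respect a set $I$ with $2\le|I|\le d-1$;*

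*(b) orthogonally equivariant estimators that respect a set $I$ with $1\le|I|\le d-1$.*

*In contrast, a permutation-equivariant SPD-valued estimator that respects all singletons can attain $n^{-2N/(2N+1)}$.*

**Remark 4.4.** The bootstrap confidence sets of Krebs, Rademacher and von Sachs (2022) are log-Euclidean balls around the estimator. Suppose that such a ball is centred at an estimator as in Proposition 4.2 and has coverage at least $1-\alpha$ on $\mathcal S_N$, where $\alpha<\gamma<1/d$. Then, for some curve, its radius is at least $cn^{-2/5}$ with probability at least $\gamma-\alpha$, however the radius is chosen.

## 5. Sharp bounds for pairwise estimators

Call an estimator *pairwise* if it is permutation-equivariant and respects all subsets of $[d]$. Positive semidefiniteness remains part of the definition of an estimator.

For $\rho\colon[0,1]\to(-1,1)$, let $\mathbb E_\rho$ denote expectation in (4.1) when the first two coordinates have unit variances and correlation curve $\rho$. This determines the law of $(T_{11},T_{12})$. Put
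$$\mathrm{bias}_n(\rho)=|\mathbb E_\rho T_{11}-1|+|\mathbb E_\rho T_{12}-\rho(x)|.$$
We set this to $\infty$ if $T_{11}$ is not integrable. Otherwise $T_{12}$ is integrable too, since $2|T_{12}|\le T_{11}+T_{22}$.

### 5.1. The exact constant

A lower bound at an individual curve needs some regularity of the estimator, if only to exclude constant estimators. We require negligible bias at curves that are affine near $x$.

**Condition (U).** Let $\chi\colon[0,1]\to[0,1]$ be any smooth function equal to $1$ near $x$. Let $\mathcal A$ be any compact set of affine functions $a$ with $|\chi a|<1$ on $[0,1]$. Then $\sup_{a\in\mathcal A}\mathrm{bias}_n(\chi a)=o(n^{-2/5})$.

Smoothing with a symmetric, compactly supported Lipschitz kernel and a deterministic bandwidth $h\to0$, $nh\to\infty$, gives bias $O(1/n)$ at these curves.

**Theorem 5.1** (Efficiency bound). *Let $d\ge5$, and let $T=T_n$ be pairwise estimators satisfying (U). Let $\rho\colon[0,1]\to(-1,1)$ be $C^2$ with $\rho''(x)\ne0$. Put $r=\rho(x)$ and $v=(1-r^2)^2/(1+r^2)$. Then*
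$$\liminf_{n\to\infty}\,(nm)^{4/5}\,\mathbb E_\rho(T_{12}-r)^2\ \ge\ \frac{15^{4/5}}{20}\,|\rho''(x)|^{2/5}\,v^{4/5}.$$
*For each such $\rho$, equality is attained by a sequence of SPD-valued pairwise estimators satisfying (U).*

The optimal estimator is an Epanechnikov smoother followed by a diagonal rescaling, both tuned to $\rho$.

### 5.2. The cost of adaptation

Krebs, Rademacher and von Sachs (2022) propose nonlinear wavelet thresholding as a next step. Its purpose is adaptation to unknown smoothness. In unconstrained curve estimation at a point, adaptation costs a logarithmic factor (Lepski 1990; Brown and Low 1996). For pairwise estimators it costs a power of $n$.

For $s\in(0,1]$, let $R_s(T)$ be the supremum of
$$\mathbb E_\rho\big[(T_{11}-1)^2+(T_{12}-\rho(x))^2\big]$$
over all $\rho$ with $|\rho|\le3/4$ and $|\rho(t)-\rho(t')|\le|t-t'|^s$. Let $R_{\rm const}(T)$ be the supremum over the constant curves in this class.

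**Theorem 5.2** (No adaptation). *Let $d\ge5$, $s\in(0,1]$ and $n^{-s/(2s+1)}\le\delta\le1/2$. Every pairwise estimator with $R_s(T)\le\delta^2/4$ satisfies*
$$R_{\rm const}(T)\ge\frac{c}{n\,\delta^{1/s}},$$
*where $c>0$ depends only on $m$. In particular, for $\kappa\ge0$,*
$$R_s(T_n)\lesssim n^{-\frac{2s}{2s+1}}(\log n)^{\kappa}\quad\text{implies}\quad R_{\rm const}(T_n)\gtrsim n^{-\frac{2s}{2s+1}}(\log n)^{-\kappa/(2s)} .$$

Thus a pairwise estimator that attains $n^{-2/3}$ on Lipschitz curves does no better on the class of constant curves, where the parametric rate is $n^{-1}$.

## 6. Conclusions

The programme of Krebs, Rademacher and von Sachs (2022) can be carried out in a complete flat metric that respects a family of submatrices exactly when the family is hereditarily decomposable. For every other family, no positive definite estimator that respects it beats the minimax rate $n^{-4/5}$ in the Gaussian covariance model. In particular, for $d\ge3$, an orthogonally equivariant estimator of higher order must let the other variables influence even the estimate of a single variance.

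The proofs in Section 5 use five coordinates. We do not know whether those two theorems hold for $d=3,4$, or what the exact constants are for other families.

# Supplement

## 7. Technical details on Section 3

The first lemma is a case of the mixed parametrization of Zwiernik (2023). We include its proof.

**Lemma 7.1.** *Let $E\subset I\times I$ be symmetric, with complement $E^c$. The map $S\mapsto(S|_E,(\log S)|_{E^c})$ on $Sym^+(I)$ is injective and has an injective differential. Its range contains $(S^0|_E,A|_{E^c})$ for all $S^0\in Sym^+(I)$ and $A\in Sym(I)$.*

*Proof.* Let $f(S)=\mathrm{tr}(S\log S-S-AS)$. This function is continuous on the positive semidefinite cone and tends to infinity with $\|S\|_F$. It therefore has a minimizer $S$ on the part of the cone where $S|_E=S^0|_E$.

Put $S_u=(1-u)S+uS^0$ for $0<u<1$. Then
$$\frac{d}{du}f(S_u)=\frac{1}{1-u}\,\mathrm{tr}\big((S^0-S_u)(\log S_u-A)\big).$$
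If $S$ were singular, this would tend to $-\infty$ as $u\downarrow0$, because $\mathrm{tr}(S^0\log S_u)\to-\infty$ while the other terms stay bounded. Hence $S$ is positive definite.

The first-order condition on the constraint set is $(\log S-A)|_{E^c}=0$. The Hessian of $f$ is $d_S\log$. It is positive definite, since in an eigenbasis of $S$ it multiplies entries by divided differences of $\log$. So the first-order condition has exactly one solution in the constraint set. This gives both the claim on the range and injectivity.

Finally, if $U|_E=0$ and $d_S\log(U)|_{E^c}=0$, then $\langle U,d_S\log(U)\rangle_F=0$, so $U=0$. ∎

The next lemma quantifies the standard obstructions to positive definite completion.

**Lemma 7.2.** *Suppose that $\mathcal F$ is not hereditarily decomposable. Then there are $H_1,\dots,H_\ell\in\mathcal F$ with $3\le\ell\le d$, and positive semidefinite $d\times d$ matrices $\Gamma$ and $Q\neq0$, such that:*

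- *$\Gamma$ has unit diagonal, and $\Gamma_{H_\nu}\succeq2d^{-2}\mathrm{Id}$ for all $\nu$;*
- *$Q$ vanishes outside $\bigcup_\nu H_\nu\times H_\nu$, and $\mathrm{tr}(Q\Gamma)=0$.*

*Proof.* Choose $I$ such that $\mathcal F_I$ is not decomposable. We define $\Gamma$ and $Q$ on a set $V$, relabelled as $\{1,\dots,\ell\}$. We then extend $\Gamma$ by the identity and $Q$ by zero.

Suppose first that $V$ is a chordless cycle of length $\ell\ge4$. Choose $H_\nu\in\mathcal F_I$ containing its $\nu$th edge. Then $H_\nu\cap V$ is exactly that edge. Let $\Gamma_{ij}=\cos(\pi(i-j)/\ell)$, the Gram matrix of $\ell$ unit vectors in the plane. The smallest eigenvalue of each $\Gamma_{H_\nu}$ is $1-\cos(\pi/\ell)\ge2/\ell^2$.

Define $U$ by $Ue_i=e_{i+1}$ for $i<\ell$ and $Ue_\ell=-e_1$, and put
$$Q=2\cos(\pi/\ell)\,\mathrm{Id}-U-U^T.$$
Since $U$ is orthogonal and $U^\ell=-\mathrm{Id}$, its eigenvalues have real part at most $\cos(\pi/\ell)$. Thus $Q\succeq0$. Also $\mathrm{tr}(U\Gamma)=\ell\cos(\pi/\ell)$, so $\mathrm{tr}(Q\Gamma)=0$.

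If there is no such cycle, let $V$ be a minimal clique that lies in no member of $\mathcal F_I$. Then $\ell\ge3$, and there are $H_\nu\in\mathcal F_I$ with $H_\nu\cap V=V\setminus\{\nu\}$. Take $Q=\mathbf 1\mathbf 1^T$ and $\Gamma=(\ell\,\mathrm{Id}-Q)/(\ell-1)$. The smallest eigenvalue of $\Gamma_{H_\nu}$ is $1/(\ell-1)\ge2/d^2$, and the other properties are immediate. ∎

With these matrices we write
$$\Gamma(\theta)=(1-\theta)\Gamma+\theta\,\mathrm{Id},\qquad\text{so that}\qquad\mathrm{tr}(Q\Gamma(\theta))=\theta\,\mathrm{tr}\,Q.\tag{7.1}$$

*Proof of Theorem 3.1.* For $I\in\mathcal F$, formula (3.1) defines a smooth map $\Phi^I\colon Sym^+(I)\to Sym(I)$ with $(\log_{\mathcal F}S)_I=\Phi^I(S_I)$. Let $E=\bigcup_{H\in\mathcal F_I}H\times H$. For $S\in Sym^+(I)$, the matrix $\Phi^I(S)$ consists of the blocks $\Phi^H(S_H)$, $H\in\mathcal F_I$, and the entries of $\log S$ outside $E$. By Lemma 7.1 and induction on $|I|$, every $\Phi^I$ is injective with injective differential. This holds for any family.

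*1 implies 2.* We show by induction that $\Phi^I$ is onto. Given $A\in Sym(I)$, put $S^H=(\Phi^H)^{-1}(A_H)$ for $H\in\mathcal F_I$. These matrices agree on overlaps because $\Phi^{H\cap H'}$ is injective. Theorem 2.2 gives a completion $S^0$, and Lemma 7.1 then gives $S$ with $\Phi^I(S)=A$. A bijective local diffeomorphism is a diffeomorphism.

*2 implies 3.* An average $\bar S$ in the metric given by $\log_{\mathcal F}$ satisfies $\Phi^I(\bar S_I)=\sum_iw_i\Phi^I((S_i)_I)$. This determines $\bar S_I$.

*3 implies 1.* Normalize $\Phi(\mathrm{Id})=0$. By including $\mathrm{Id}$ among the $S_i$, we may drop the condition $\sum w_i=1$. If the metric respects $H$, it follows that
$$W_H=\{\Phi(S):S_H=\mathrm{Id}\}$$
is a linear subspace, and that $S_H=S'_H$ if and only if $\Phi(S)-\Phi(S')\in W_H$.

Suppose that 1 fails, and apply Lemma 7.2. The linear map $\Lambda A=(A+W_{H_\nu})_{\nu\le\ell}$ into the product of the quotient spaces has closed range. For $0<\theta\le1$,
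$$\Lambda\Phi(\Gamma(\theta))=\big(\Phi(\Gamma(\theta)_{H_\nu}\oplus\mathrm{Id})+W_{H_\nu}\big)_{\nu\le\ell}.$$
The right side is continuous at $\theta=0$, since each $\Gamma_{H_\nu}$ is positive definite. Its value there thus equals $\Lambda\Phi(S)$ for some $S\in Sym^+(d)$. Then $S_{H_\nu}=\Gamma_{H_\nu}$ for all $\nu$, so $\mathrm{tr}(QS)=0$. This is impossible for positive definite $S$. ∎

*Proof of Corollary 3.3.* By permutation invariance and intersection, the metric respects all singletons. With $\Phi(\mathrm{Id})=0$, the SPD matrices with unit diagonal correspond to the linear subspace $\bigcap_iW_{\{i\}}$. Let $S\ne\mathrm{Id}$ be such a matrix. Then $S'=\Phi^{-1}(-\Phi(S))\neq\mathrm{Id}$ also has unit diagonal. Both determinants are smaller than $1$ by Hadamard's inequality, and the midpoint is $\mathrm{Id}$. ∎

## 8. Technical details on the rates in Section 4

Let $\Sigma,\Sigma'$ be SPD curves of the same size, and let $L=d\mathbb P_{\Sigma'}/d\mathbb P_\Sigma$ be the likelihood ratio of the vectors in (4.1). Let $\mu_{ki}$ be the eigenvalues of $\Sigma(t_k)^{-1}(\Sigma'(t_k)-\Sigma(t_k))$. If all $|\mu_{ki}|\le1/2$, simultaneous diagonalization and a one-dimensional Gaussian integral give
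$$\mathbb E_\Sigma L^2=\prod_{k,i}(1-\mu_{ki}^2)^{-m/2}\le\exp\Big(m\sum_{k,i}\mu_{ki}^2\Big).\tag{8.1}$$
The total variation distance between the two laws is at most $(\mathbb E_\Sigma L^2-1)^{1/2}$.

*Proof of Proposition 4.2.* We use Lemma 7.2 and (7.1). Let $q(t)=(t-x)^2$ and $\delta=c_0n^{-2/5}$, with $n$ so large that $\delta\le d^{-2}$. Define
$$\Sigma^\nu(t)=\Gamma(q(t)-\delta)_{H_\nu}\oplus\mathrm{Id}\quad(1\le\nu\le\ell),\qquad\Sigma^0(t)=\Gamma\big(\max\{q(t)-\delta,\delta\}\big).$$
For $-\delta\le\theta\le1$ we have $\Gamma(\theta)_{H_\nu}\succeq(2d^{-2}-\delta)\mathrm{Id}$. So $\Sigma^1,\dots,\Sigma^\ell$ are quadratic polynomials in $\mathcal S_N$. The auxiliary curve $\Sigma^0$ is positive definite, and it need not belong to $\mathcal S_N$.

On $H_\nu$, the difference $\Sigma^0-\Sigma^\nu$ equals $(2\delta-q)_+(\mathrm{Id}-\Gamma)_{H_\nu}$. Its Frobenius norm is at most $2d\delta$, and it vanishes for $|t-x|>\sqrt{2\delta}$. Apply (8.1) to the $H_\nu$-coordinates, with $\Sigma^\nu$ as the base curve. Here $\max|\mu_{ki}|\to0$ and
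$$\sum_{k,i}\mu_{ki}^2\le4d^6\delta^2\big(2n\sqrt{2\delta}+1\big)\longrightarrow8\sqrt2\,d^6c_0^{5/2}.$$
Choose $c_0$ so small that, for large $n$, the two laws of the $H_\nu$-coordinates are within $1/d-\gamma$ in total variation, for every $\nu$.

Let $B_\nu$ be the event that $|T_{ij}-\Gamma(-\delta)_{ij}|\ge\delta/d$ for some $i,j\in H_\nu$. Since $Q\succeq0$, we have $\sum_{ij}|Q_{ij}|\le d\,\mathrm{tr}\,Q$. If no $B_\nu$ occurred, then
$$\mathrm{tr}(QT)<-\delta\,\mathrm{tr}\,Q+\frac\delta d\sum_{i,j}|Q_{ij}|\le0,$$
which contradicts $T\succeq0$. Hence $\mathbb P_{\Sigma^0}(B_\nu)\ge1/d$ for some $\nu$.

As $T$ respects $H_\nu$, the event $B_\nu$ depends only on the $H_\nu$-coordinates. Therefore $\mathbb P_{\Sigma^\nu}(B_\nu)\ge\gamma$. On $B_\nu$ we have $\|T-\Sigma^\nu(x)\|_F\ge\delta/d$. The statement for $\mathrm{dist}$ follows because $\exp$ is Lipschitz on bounded sets. ∎

*Proof of Theorem 4.1.* We treat the lower bounds first.

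*Part 1: lower bounds.* Proposition 4.2 gives the second case. For the first, let $h=n^{-1/(2N+1)}$, and let $\varphi\ge0$ be smooth and compactly supported with $\varphi(0)=1$. For small $c>0$, the curves $\mathrm{Id}$ and $(1+ch^N\varphi((t-x)/h))\mathrm{Id}$ lie in $\mathcal S_N$. By (8.1) their laws are within $1/2$ in total variation. Their values at $x$ are at distance of order $h^N$ for either loss, so the two-point bound applies.

*Part 2: hereditarily decomposable families.* Keep this $h$. Take weights $w_k=O(1/(nh))$, supported on $|t_k-x|\le h$, with $\sum_kw_kP(t_k)=P(x)$ for all polynomials $P$ of degree less than $N$. Local polynomial weights have these properties (Tsybakov 2009, Section 1.6). Then $\tilde\Sigma=\sum_kw_kX_k$ satisfies
$$\mathbb E_\Sigma\|\tilde\Sigma-\Sigma(x)\|_F^2\lesssim h^{2N}+(nh)^{-1}\lesssim n^{-2N/(2N+1)}$$
uniformly on $\mathcal S_N$.

Put $A_{ij}=(\log(\tilde\Sigma_{I(i,j)}))_{ij}$ if the spectrum of $\tilde\Sigma_{I(i,j)}$ lies in $[d^{-2}/2,3d]$, and $A_{ij}=0$ otherwise. Let $T=\log_{\mathcal F}^{-1}(A)$, which exists by Theorem 3.1. Since $T_I=(\Phi^I)^{-1}(A_I)$, this estimator respects $\mathcal F$. It has the stated equivariance by construction.

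The matrix $A$ is bounded, so $T$ stays in a fixed compact subset of $Sym^+(d)$. Moreover $T=\tilde\Sigma$ whenever $\|\tilde\Sigma-\Sigma(x)\|_F\le d^{-2}/2$. Both losses are therefore at most a constant times $\|\tilde\Sigma-\Sigma(x)\|_F^2$.

*Part 3: arbitrary families.* Let $T$ be $n^{-1}\mathrm{Id}$ plus the arithmetic mean of the $X_k$ with $|t_k-x|\le n^{-1/5}$. This estimator is SPD-valued, is orthogonally equivariant and respects all sets. Uniformly on $\mathcal S_N$, $\|T-\Sigma(x)\|_F$ is $O(n^{-2/5})$ in every $L^p$, $p<\infty$.

On the event $\|T-\Sigma(x)\|_F\le d^{-2}/2$ the two losses are comparable. Its complement has probability $O(n^{-4})$, and always $\mathrm{dist}(T,\Sigma(x))\lesssim\log n+\|T\|_F$. By the Cauchy–Schwarz inequality, the complement contributes $o(n^{-4/5})$ to the risk. ∎

*Proof of Corollary 4.3.* In (a), the estimator respects all sets of size $|I|$, and hence all pairs by intersection.

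In (b), it respects $\{1\}$ for the same reason. For a unit vector $u$, equivariance under an orthogonal matrix with first row $u^T$ shows that $u^TTu$ is a function of the numbers $u^TY_{kl}$. Taking $u=(e_i\pm e_j)/\sqrt2$ shows that $T$ again respects all pairs.

Proposition 4.2 now gives the lower bounds, and Part 3 above gives the upper bounds. The last statement is Theorem 4.1 for the family generated by the singletons. ∎

## 9. Technical details on pairwise estimators in Section 5

Write $g(\rho)=\mathbb E_\rho T_{12}$. The following inequality compares the values of $g$ at two curves.

**Lemma 9.1.** *Let $d\ge5$ and let $T$ be pairwise, with $T_{11}$ integrable. Let $\rho_1,\rho_2,a,b$ be functions on $[0,1]$ with $|\rho_1|,|\rho_2|<1$ and*
$$F:=\frac{2a^2}{1+\rho_1}+\frac{2b^2}{1-\rho_2}<1\quad\text{on }[0,1].$$
*Let $\varepsilon$ be the largest value of $\mathrm{bias}_n$ at the curves $\pm a,\pm b$. Then, for $|\alpha|,|\beta|\le1$,*
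$$1-4\alpha a(x)-4\beta b(x)+2\alpha^2(1+g(\rho_1))+2\beta^2(1-g(\rho_2))\ge-13\varepsilon.\tag{9.1}$$

*Proof.* Consider the curve
$$\Sigma=\begin{pmatrix}1&\rho_1&0&0&a\\ \rho_1&1&0&0&a\\0&0&1&\rho_2&b\\0&0&\rho_2&1&-b\\a&a&b&-b&1\end{pmatrix}\oplus\mathrm{Id}.$$
In the displayed $5\times5$ matrix, the Schur complement of the leading $4\times4$ block is $1-F$. So $\Sigma$ is positive definite. Since $T$ is pairwise, $\mathbb E_\Sigma T_{ij}=g(\Sigma_{ij})$ for $i\ne j$. With $z=(\alpha,\alpha,\beta,-\beta,-1,0,\dots,0)^T$ we obtain
$$\begin{aligned}0\le\mathbb E_\Sigma z^TTz={}&(1+2\alpha^2+2\beta^2)\,\mathbb E T_{11}+2\alpha^2g(\rho_1)-2\beta^2g(\rho_2)\\&-4\alpha g(a)-2\beta g(b)+2\beta g(-b).\end{aligned}$$
Replacing $\mathbb ET_{11}$, $g(a)$ and $g(\pm b)$ by $1$, $a(x)$ and $\pm b(x)$ changes this by at most $13\varepsilon$. ∎

*Proof of Theorem 5.1.* We may assume $B=\rho''(x)>0$ for the lower bound. Indeed, applying the lemma to $(-\rho_2,-\rho_1,b,a,\beta,\alpha)$ shows that (9.1) also holds for $\tilde g(\rho)=-g(-\rho)$. This is the mean of the statistic obtained from $-T_{12}$ by changing the sign of the second coordinate of the data. Its risk at $-\rho$ equals that of $T_{12}$ at $\rho$, and the argument below uses only (9.1) and (U).

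*Part 1: a perturbation.* Put
$$h=\Big(\frac{15v}{nmB^2}\Big)^{1/5},\qquad\delta=\frac{|B|h^2}2.\tag{9.2}$$
The claim is that $\liminf\delta^{-2}\,\mathbb E_\rho(T_{12}-r)^2\ge1/5$.

Let $\tau(t)=r+\rho'(x)(t-x)$ and $q=\rho-\tau$. Fix a small $\lambda\in(0,1/2)$. Choose an interval $U$ around $x$ on which $B(t-x)^2/4\le q\le\lambda^2$. Let $\psi=(\delta-q)_+$ on $U$ and $\psi=0$ elsewhere. On $U$ write $p=q+\psi=\max\{q,\delta\}$, so that $0<p\le\lambda^2$ for large $n$. We take
$$\rho_1=\rho+\lambda\psi,\qquad\rho_2=\rho .$$

*Part 2: the auxiliary curves.* Define $\alpha,\beta\in(0,1)$ by $2\alpha^2=1/(2-\lambda+\lambda r)$ and $\beta^2=(1-\lambda)\alpha^2$. For $\delta'\in[0,\delta]$, consider the affine functions
$$e=\frac\lambda2(r-\tau+\delta'),\qquad a=\alpha(1+\tau+e),\qquad b=\beta(1-\tau).$$
Substitution shows that, for all real $y_1,y_2$,
$$\begin{aligned}&1-4\alpha a-4\beta b+2\alpha^2(1+y_1)+2\beta^2(1-y_2)\\&\qquad=2\alpha^2\big[(y_1-\tau)-(1-\lambda)(y_2-\tau)-\lambda\delta'\big].\end{aligned}\tag{9.3}$$
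Setting $y_i=\rho_i$ and completing squares gives, on $U$,
$$\frac{1-F}{2\alpha^2}=\lambda(p-\delta')-\frac{(e-q-\lambda\psi)^2}{1+\rho_1}-\frac{(1-\lambda)q^2}{1-\rho}.$$
On $U$ we have $e^2\lesssim\lambda^2((t-x)^2+\delta^2)\lesssim\lambda^2p$ and $q^2\le(q+\lambda\psi)^2\le p^2\le\lambda^2p$. Hence the two fractions add up to at most $C_1\lambda^2p$, where $C_1>0$ depends only on $\rho$.

Assume $2C_1\lambda<1$ and choose $\delta'=(1-2C_1\lambda)\delta$. Since $p\ge\delta$, we get $\lambda(p-\delta')\ge2C_1\lambda^2p$. Thus $F<1$ on $U$.

Let $\chi$ be a cut-off as in (U), supported in $U$. Replacing $a,b$ by $\chi a,\chi b$ multiplies $F$ by $\chi^2$, so Lemma 9.1 applies. The function $b$ does not depend on $n$, and $a$ converges as $n\to\infty$. The bound $F<1$ on $U$ keeps $|\chi a|$ and $|\chi b|$ away from $1$. So (U) gives $\varepsilon=o(\delta)$. By (9.1) and (9.3) at $t=x$,
$$(g(\rho_1)-r)-(1-\lambda)(g(\rho)-r)\ge\lambda\delta'-o(\delta).\tag{9.4}$$

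*Part 3: change of measure.* Let $L=d\mathbb P_{\rho_1}/d\mathbb P_\rho$. The eigenvalues in (8.1) are $\lambda\psi/(1+\rho)$ and $-\lambda\psi/(1-\rho)$, evaluated at $t_k$. The support of $\psi$ has length $O(h)$, and $\psi(x+hu)/\delta\to(1-u^2)_+$ uniformly. Hence
$$\sum_k\psi(t_k)^2\sim\tfrac{16}{15}\,nh\delta^2=4v/m.$$
Since $(1+r)^{-2}+(1-r)^{-2}=2/v$, the identity in (8.1) yields $\mathbb E_\rho L^2\to e^{4\lambda^2}$.

The left side of (9.4) equals $\mathbb E_\rho[(T_{12}-r)(L-1+\lambda)]$. By the Cauchy–Schwarz inequality,
$$\liminf_{n\to\infty}\frac{\mathbb E_\rho(T_{12}-r)^2}{\delta^2}\ge\frac{\lambda^2(1-2C_1\lambda)^2}{e^{4\lambda^2}-1+\lambda^2}.$$
The right side tends to $1/5$ as $\lambda\downarrow0$.

*Part 4: attainment.* Now $B$ may have either sign. With $h$ from (9.2), let $w_k$ be proportional to $(1-(t_k-x)^2/h^2)_+$, with sum one. Then
$$\sum_kw_k(t_k-x)=O(1/n),\qquad\sum_kw_k(t_k-x)^2\sim\frac{h^2}5,\qquad\sum_kw_k^2\sim\frac3{5nh}.$$
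Put
$$\hat S=\sum_kw_kX_k,\qquad D=\mathrm{diag}\Big(1-\frac{\hat S_{ii}-1}{1+r^2}\Big),\qquad T=D\hat SD+n^{-1}\mathrm{Id}.$$
This estimator is pairwise and SPD-valued. At $\rho$, and uniformly over the curves in (U), the leading $2\times2$ block of $\hat S$ has error $O(n^{-2/5})$ in every $L^p$, $p<\infty$. Expanding the product leaves terms linear in this error and a remainder that is $O(n^{-4/5})$ in $L^2$. At the curves in (U) the linear terms have mean $O(1/n)$, so (U) holds.

At $\rho$, the expansion reads
$$T_{12}=\hat S_{12}-\frac r{1+r^2}(\hat S_{11}+\hat S_{22}-2)+O_{L^2}(n^{-4/5}).$$
For standard normal $y,y'$ with correlation $r$,
$$\mathrm{Var}\Big(yy'-\frac r{1+r^2}(y^2+y'^2)\Big)=1+r^2-\frac{4r^2}{1+r^2}=v.$$
So the variance of $T_{12}$ is asymptotic to $3v/(5nmh)=4\delta^2/25$. Its squared bias is asymptotic to $(Bh^2/10)^2=\delta^2/25$. The sum is $\delta^2/5$. ∎

*Proof of Theorem 5.2.* The curve $\psi(t)=(\delta-|t-x|^s)_+$ belongs to the Hölder class, so $g(\psi)\ge\delta/2$. It is nonzero at no more than $2n\delta^{1/s}+1\le3n\delta^{1/s}$ design points. Put
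$$\lambda=\tfrac18\big(n\delta^{2+1/s}\big)^{-1/2}\le\tfrac18,\qquad\rho_1=4\lambda\psi,\qquad\rho_2=\psi .$$
Then $0\le\rho_1\le1/4$ and $\sum_k\rho_1(t_k)^2\le3/4$. Applying (8.1) with the zero correlation curve as base, and then the Cauchy–Schwarz inequality, gives
$$|g(\rho_1)|\le e^mR_{\rm const}(T)^{1/2}.$$

Define constants $a,b\in(0,3/4)$ by $2a^2=1-\lambda-\lambda\delta/4$ and $2b^2=\lambda$. Since $\psi\le1/2$ and $\lambda\le1/8$,
$$F<\frac{1-\lambda}{1+4\lambda\psi}+\frac\lambda{1-\psi}\le(1-\lambda-2\lambda\psi)+(\lambda+2\lambda\psi)=1 .$$
Lemma 9.1 applies with $\alpha=a$, $\beta=b$ and $\varepsilon\le2R_{\rm const}(T)^{1/2}$. It gives
$$\frac{\lambda\delta}4+2a^2g(\rho_1)-\lambda g(\psi)\ge-26\,R_{\rm const}(T)^{1/2}.$$
Therefore
$$(e^m+26)\,R_{\rm const}(T)^{1/2}\ge\frac{\lambda\delta}4=\frac1{32}\big(n\delta^{1/s}\big)^{-1/2},$$
which is the first claim. The second follows by taking $\delta$ to be a sufficiently large constant multiple of $n^{-s/(2s+1)}(\log n)^{\kappa/2}$. ∎
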